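\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\WN}{\mathrm{WN}}
\newcommand{\cG}{\mathcal{G}}
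\newcommand{\cL}{\mathcal{L}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Fixed-Radius Inference for Wrapped Normal Models\\ with Unrestricted Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, no fixed number of observations locates a normal mean to a prescribed accuracy when the covariance is unknown. We show that negative curvature removes this obstruction. On every Hadamard manifold with sectional curvature at most $-1$, a single tuning-free estimator recovers the center of every wrapped normal distribution to within $C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$, provided $n\ge C\log(2/\delta)$. The constant is universal: it does not depend on the covariance, the dimension, or the manifold. The guarantee allows arbitrary radial tails, is stable under adversarial contamination, and has the minimax order on hyperbolic space. We also find the exact range of attainable confidence levels. In hyperbolic space of any dimension $d\ge2$, a confidence ball of fixed radius and level $1-\delta$ exists if and only if $\delta>(n+1)/2^{n-1}$. In particular, nine observations are necessary and sufficient at level $95\%$. Finally, on a simply connected symmetric space of nonpositive curvature, fixed-radius inference is possible if and only if there is no Euclidean factor. For positive definite matrices, the determinant is the only obstruction.
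\end{abstract}

\section{Introduction}

The hyperbolic wrapped normal distribution of \citet{nagano} is the image of a centered Gaussian tangent vector under the exponential map at a point $\mu$. \citet{you} developed likelihood theory for its anisotropic version and proved local asymptotic minimaxity of the profile likelihood estimator of $\mu$. That theory keeps the dimension fixed and confines the covariance to a known shell $\lambda_-I\preceq\Sigma\preceq\lambda_+I$. It does not address global finite-sample minimax questions, and it lists growing dimension, heavy tails, and more general negatively curved manifolds as open directions.

Euclidean experience suggests that a global theory must keep at least the upper bound $\lambda_+$. By a result going back to \citet{dantzig}, a sample of fixed size gives no fixed-width confidence interval for a normal mean with unknown variance. The two-stage procedure of \citet{stein} was designed to get around this. Even with known covariance, the minimax squared error is $\tr(\Sigma)/n$, which grows with both the scale and the dimension.

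We show that neither limitation holds under negative curvature. The reason is that directions carry information about distance. In Euclidean space, a unit displacement of the observer barely changes the directions to remote points. In curvature at most $-1$, it shifts a suitable transform of every viewing angle by at least one unit, however remote the point. The difficulty is to use this uniformly in the dimension and over nearly singular covariances, for which the directions crowd around a single axis. We obtain four results.

\begin{enumerate}
\item On every Hadamard manifold of curvature at most $-1$, we construct an estimator with error $C\sqrt{\log(2/\delta)/n}$ for a universal $C$. There is no condition on $\Sigma$ and no relation between $n$ and $d$. The distances of the observations from $\mu$ may have any law, and a fraction $\eta$ of outliers adds only $C\eta$ (Theorem~\ref{thm:upper}).
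\item We prove lower bounds of the same order on $\Hh^d$ in every dimension (Theorem~\ref{thm:lower}).
\item We show that fixed-radius confidence balls on $\Hh^d$ exist exactly at the levels below $1-(n+1)/2^{n-1}$ (Theorem~\ref{thm:threshold}).
\item We show that, among simply connected symmetric spaces of nonpositive curvature, Dantzig's obstruction occurs exactly when there is a Euclidean factor. Spaces of higher rank contain flat subspaces, but these cause no obstruction (Theorem~\ref{thm:symmetric}).
\end{enumerate}

\paragraph{Related literature.}
The sharp general bound for the empirical Fr\'echet mean in a Hadamard space is the Hilbert-space bound \citep[Theorem~5.1]{bbs}, which in our model is $\tr(\Sigma)/n$. That negative curvature accelerates this estimator was shown through expansions by \citet{pennec}. \citet{chen} obtains root-$n$ rates on symmetric spaces for a given radial profile, and \citet{jiang} prove consistency and robustness of a median based on horospherical depth. Wrapped models in higher rank are studied by \citet{chevallier} and \citet{desurrel}. To our knowledge, no earlier result gives a finite error bound that is uniform over all covariances, even on $\Hh^2$.

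Several of our tools have precedents. Estimation from directions alone appears in \citet{tyler} and \citet{hr}, and in the conformal barycenter of \citet{de}. Minimizing a worst-case one-dimensional discrepancy is the principle behind projection medians \citep{zuo}. Our uniform law follows the Rademacher chaos method used for families of kernels by \citet{ying} and \citet{srip}. We also use sign counting in the manner of \citet{wendel}, the small-ball inequality of \citet{cw}, and the minimum distance estimator of \citet{yatracos}.

\medskip
Section~\ref{sec:model} defines the models and the estimator, and Section~\ref{sec:prelim} gives three preliminary lemmas. Section~\ref{sec:rate} treats the minimax rate, Section~\ref{sec:threshold} the confidence threshold, and Section~\ref{sec:symmetric} symmetric spaces. All proofs are in the Appendix.

\section{The wrapped models}
\label{sec:model}

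\subsection{Geometry and definitions}

Throughout, $M$ is a Hadamard manifold of dimension $d\ge2$ with distance $\rho$, and $\Hh^d$ is hyperbolic space of curvature $-1$. The direction from $\nu$ to $x$ is
\[
u_\nu(x)=\Log_\nu(x)/\rho(\nu,x)\in T_\nu M,\qquad u_\nu(\nu)=0 .
\]
The letters $c,C$ denote positive constants that may change from line to line. They are universal except in Section~\ref{sec:symmetric} and its proofs.

\begin{definition}[Wrapped normal family]
For $\mu\in M$ and a positive definite operator $\Sigma$ on $T_\mu M$, let $\WN(\mu,\Sigma)$ be the law of $\Exp_\mu Z$ with $Z\sim N(0,\Sigma)$. Let $\cG(M)$ be the set of all pairs $(\mu,\WN(\mu,\Sigma))$.
\end{definition}

On $\Hh^d$ this is the family of \citet{you} with the shell removed. We also consider a much larger family, in which only the direction is modeled.

\begin{definition}[Log-concave directions]
Let $\cL(M)$ be the set of pairs $(\mu,P)$ such that, for $X\sim P$, the vector $u_\mu(X)$ has the law of $Z/|Z|$ for some $Z$ with an even log-concave density on $T_\mu M$.
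\end{definition}

In $\cL(M)$ the radius $\rho(\mu,X)$ may depend on the direction and need not have any moments. Thus $\cL(M)$ contains $\cG(M)$ and all wrapped elliptical densities, including the wrapped multivariate Cauchy densities.

For a family $\mathcal P$ and $\delta\in(0,1)$, the \emph{minimax radius} is
\[
r_n(\delta;\mathcal P)=\inf\Bigl\{R>0:\ \text{some estimator $\tilde\mu_n$ has }
\sup_{(\mu,P)\in\mathcal P}P^n\bigl(\rho(\tilde\mu_n,\mu)>R\bigr)\le\delta\Bigr\},
\]
with $\inf\emptyset=\infty$. It is finite exactly when a fixed-radius confidence ball of level $1-\delta$ exists. In Euclidean space, $r_n(\delta;\cG(\R^d))=\infty$ for all $n$ and $\delta$.

\subsection{The estimator}

For a unit vector $h$ and $|u|\le1$, put
\[
w_h(u)=\artanh\ip{u}{h}\in[-\infty,\infty].
\]
Let $\psi(s)=(1+e^{-2s})^{-1}$, with $\psi(-\infty)=0$ and $\psi(\infty)=1$. Given data $X_1,\dots,X_n$, call $\nu\in M$ \emph{regular} if every unit vector occurs fewer than $n/4$ times among the $u_\nu(X_i)$. For regular $\nu$ and unit $h\in T_\nu M$, the equation
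\begin{equation}
\label{eq:Q}
\frac1n\sum_{i=1}^n\psi\bigl(w_h(u_\nu(X_i))-a\bigr)=\frac14
\end{equation}
has a unique real root $a=Q_n(\nu,h)$. Indeed, the left side decreases strictly from a limit above $3/4$ to a limit below $1/4$. The root is a smoothed upper quartile and is continuous in $h$. We measure the asymmetry of the sample seen from $\nu$ by
\[
D_n(\nu)=\frac12\sup_{|h|=1}\bigl|Q_n(\nu,h)-Q_n(\nu,-h)\bigr|,
\]
and set $D_n(\nu)=\infty$ if $\nu$ is not regular. The estimator is any $\hat\mu_n$ with
\begin{equation}
\label{eq:est}
D_n(\hat\mu_n)\le\inf_{\nu\in M}D_n(\nu)+1/n .
\end{equation}
It uses no covariance estimate and does not depend on the confidence level. Estimators are understood to be universally measurable. Since $D_n$ is jointly Borel in $\nu$ and the data, such a choice exists \citep[Propositions~7.49 and 7.50]{bs}.

\section{Analytic preliminaries}
\label{sec:prelim}

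\subsection{Drift of directions along geodesics}

For the upper bounds in Sections~\ref{sec:rate} and \ref{sec:threshold}, curvature enters only through the first lemma.

\begin{lemma}[Drift inequality]
\label{lem:drift}
Let $M$ have sectional curvature at most $-1$. Let $t=\rho(\nu,\nu')>0$, $h=u_\nu(\nu')$ and $h'=-u_{\nu'}(\nu)$. Then
\begin{equation}
\label{eq:drift}
w_{h'}(u_{\nu'}(x))\le w_h(u_\nu(x))-t\qquad\text{for every }x\in M .
\end{equation}
Consequently, for every data set and all $\nu,\nu'\in M$,
\begin{equation}
\label{eq:diam}
\rho(\nu,\nu')\le D_n(\nu)+D_n(\nu').
\end{equation}
\end{lemma}

By \eqref{eq:diam}, it suffices to bound $D_n$ at the true center. This is a problem about independent vectors on a Euclidean sphere.

\subsection{Concentration of log-concave directions}

When $\Sigma$ is nearly of rank one, $|w_h(U)|$ can be arbitrarily large and the angles between sample lines can be arbitrarily small. The next lemma shows that each of these quantities nevertheless has a single typical scale. For unit vectors write
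\[
\vartheta(u,v)=\sqrt{1-\ip uv^2}=\|uu^\top-vv^\top\|_F/\sqrt2 .
\]
The second expression shows that $\vartheta$ satisfies the triangle inequality.

\begin{lemma}[Typical scales]
\label{lem:scale}
There are universal constants $K_0,C_0\ge1$ with the following properties. Let $U,U_1,\dots,U_n$ be independent copies of $Z/|Z|$, where $Z$ has a log-concave density on $\R^d$, $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For each unit $h$ there is $b\ge0$ such that $\Prob\bigl(\bigl||w_h(U)|-b\bigr|\le K_0\bigr)\ge3/4$.
\item For $n\ge2$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
0<\max_{i<j}\vartheta(U_i,U_j)\le(C_0n^2/\beta)^{12}\min_{i<j}\vartheta(U_i,U_j).
\]
\end{enumerate}
\end{lemma}

\subsection{A dimension-free uniform law}

The logistic function in \eqref{eq:Q} is chosen because, for $a\ge0$, it makes $\psi(w_h(u)-a)$ a positive semidefinite kernel in $(u,h)$. This removes the dimension from the empirical process.

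\begin{lemma}[Uniform deviation]
\label{lem:ulln}
Let $U,U_1,\dots,U_n$ be i.i.d.\ with any law on the unit sphere of $\R^d$. With probability at least $1-\delta$,
\[
\sup_{|h|=1,\ a\in\R}\Bigl|\frac1n\sum_{i=1}^n\psi(w_h(U_i)-a)-\E\psi(w_h(U)-a)\Bigr|
\le\frac{10+\sqrt{\log(1/\delta)/2}}{\sqrt n}.
\]
\end{lemma}

\section{Dimension-free accuracy and minimax optimality}
\label{sec:rate}

The three lemmas combine to give a bound that holds over the whole parameter space.

\begin{theorem}[Universal accuracy]
\label{thm:upper}
There are universal $c,C>0$ such that the following holds. Let $M$ have sectional curvature at most $-1$ and let $(\mu,P)\in\cL(M)$. Suppose that the data arise from $n$ independent draws from $P$ by replacing at most $\eta n$ of them arbitrarily. If $\sqrt{\log(2/\delta)/n}+\eta\le c$, then with probability at least $1-\delta$ the estimator \eqref{eq:est} satisfies
\[
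\rho(\hat\mu_n,\mu)\le C\Bigl(\sqrt{\frac{\log(2/\delta)}{n}}+\eta\Bigr).
\]
\end{theorem}

If the curvature is at most $-\kappa^2$, rescaling divides the bound by $\kappa$. It diverges as $\kappa\to0$, in agreement with the Euclidean impossibility result. We next show that its order in $n$ and $\delta$ cannot be improved.

\begin{theorem}[Lower bounds]
\label{thm:lower}
For all $d\ge2$, $n\ge1$ and $\delta\le1/8$,
\[
r_n(\delta;\cG(\Hh^d))\ge\frac1{20\sqrt n},
\qquad
r_n(\delta;\cL(\Hh^d))\ge c\min\Bigl\{1,\sqrt{\frac{\log(1/\delta)}n}\Bigr\}.
\]
\end{theorem}

Hence, for $\delta\le1/8$ and $n\ge C\log(1/\delta)$, the minimax radius over $\cL(\Hh^d)$ is of order $\sqrt{\log(1/\delta)/n}$, uniformly in $d$. At any fixed such $\delta$, the Gaussian subfamily is already as hard up to a constant factor.

\section{The exact confidence threshold}
\label{sec:threshold}

Theorem~\ref{thm:upper} requires $n$ to be at least of order $\log(1/\delta)$. A restriction of this kind is necessary, and its exact form does not depend on the dimension. Put
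\[
\delta_n=\frac{n+1}{2^{n-1}} .
\]

\begin{theorem}[Existence of fixed-radius confidence balls]
\label{thm:threshold}
Let $n\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item If $\delta>\delta_n$, then $r_n(\delta;\cL(M))\le C\log\{n/(\delta-\delta_n)\}$ for every $M$ with sectional curvature at most $-1$.
\item If $\delta\le\delta_n$, then $r_n(\delta;\cG(\Hh^d))=\infty$ for every $d\ge2$.
\end{enumerate}
\end{theorem}

In every $\Hh^d$, the smallest sample size is therefore four for some positive confidence level, nine for level $95\%$, and twelve for level $99\%$.

The threshold has a geometric explanation. For a large covariance of nearly rank one, the sample forms two remote clusters near the ends of a geodesic. The center is the point from which the clusters have the same apparent width, and measuring a width takes two points. For $n\ge3$, $\delta_n$ is the probability that one of the clusters has fewer than two.

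The local theory of \citet{you} treats truncated and untruncated squared loss separately. Over the whole parameter space, the two losses behave very differently.

\begin{corollary}[Global minimax risk]
\label{cor:risk}
For all $n\ge1$ and $d\ge2$,
\[
\frac cn\le\inf_{\tilde\mu_n}\sup_{\cG(\Hh^d)}\E\bigl[1\wedge\rho(\tilde\mu_n,\mu)^2\bigr]\le\frac Cn,
\qquad
\inf_{\tilde\mu_n}\sup_{\cG(\Hh^d)}\E\bigl[\rho(\tilde\mu_n,\mu)^2\bigr]=\infty .
\]
\end{corollary}

\section{Symmetric spaces of nonpositive curvature}
\label{sec:symmetric}

A simply connected symmetric space of nonpositive curvature splits as $M=\R^k\times M_0$, where $M_0$ is of noncompact type \citep{helgason}. Let $\pi:M\to M_0$ be the projection. If $M_0$ has rank at least two, it contains flat planes and Lemma~\ref{lem:drift} fails. A wrapped normal law can lie arbitrarily close to such a plane and be arbitrarily dispersed along it. Nevertheless, laws with different centers remain uniformly separated. In this section constants may depend on $M_0$.

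\begin{proposition}[Uniform identifiability]
\label{prop:tv}
On a symmetric space $M_0$ of noncompact type, for all centers and all covariances,
\[
\TV\bigl(\WN(\mu,\Sigma),\WN(\mu',\Sigma')\bigr)\ge c\min\{1,\rho(\mu,\mu')\}.
\]
\end{proposition}

This yields a complete classification.

\begin{theorem}[The Euclidean factor is the only obstruction]
\label{thm:symmetric}
Let $M=\R^k\times M_0$ as above.
\begin{enumerate}[label=(\alph*)]
\item There is an $M_0$-valued estimator $\tilde\nu_n$ such that, for every member of $\cG(M)$ and every $\delta$ with $n\ge C\log(2/\delta)$,
\[
\Prob\Bigl(\rho(\tilde\nu_n,\pi(\mu))>C\sqrt{\log(2/\delta)/n}\Bigr)\le\delta .
\]
\item If $k\ge1$, then $r_n(\delta;\cG(M))=\infty$ for all $n\ge1$ and $\delta\in(0,1)$.
\end{enumerate}
In particular, fixed-radius confidence balls exist for some sample size if and only if $k=0$.
\end{theorem}

For $m\times m$ positive definite matrices with the affine-invariant metric, $k=1$ and $\pi(\mu)=\mu/(\det\mu)^{1/m}$. Thus the normalized matrix can be estimated to any prescribed accuracy with a sample size chosen without knowledge of $\Sigma$, whereas $\log\det\mu$ cannot.

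\section{Conclusion}

Under negative curvature, a covariance shell is not needed for globally uniform inference on location. The curvature supplies the scale of the error, and a strictly negative upper curvature bound also removes the dimension. On hyperbolic space, the attainable confidence levels are exactly those below $1-(n+1)/2^{n-1}$.

Three questions remain. Our constants are not optimized and are too large for practical calibration. We do not give a polynomial-time algorithm for minimizing $D_n$. Finally, the factor $\sqrt{\log(1/\delta)}$ is proved necessary for $\cL(\Hh^d)$, and its sharp form for the Gaussian subfamily may depend on $d$.

\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:drift}}.
Let $\gamma:\R\to M$ be the unit-speed geodesic with $\gamma(0)=\nu$ and $\gamma(t)=\nu'$, so that $h=\dot\gamma(0)$ and $h'=\dot\gamma(t)$. If $x=\gamma(s)$, then the left side of \eqref{eq:drift} is $-\infty$ when $s\le0$, and the right side is $+\infty$ when $s>0$.

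Otherwise put $r(s)=\rho(\gamma(s),x)$ and $q(s)=-r'(s)=\ip{u_{\gamma(s)}(x)}{\dot\gamma(s)}\in(-1,1)$. The Hessian comparison theorem \citep{petersen} gives $r''\ge(1-q^2)\coth r$, with equality in $\Hh^d$. Hence
\begin{equation}
\label{eq:ode}
(\artanh q)'\le-\coth r\le-1,
\end{equation}
and integration proves \eqref{eq:drift}.

For \eqref{eq:diam} we may assume that $\nu\ne\nu'$ are both regular. The root of \eqref{eq:Q} is monotone in the values $w_h(u_\nu(X_i))$ and commutes with a common shift of them. Applying this to \eqref{eq:drift} and to its negative gives
\[
Q_n(\nu',h')\le Q_n(\nu,h)-t,\qquad Q_n(\nu,-h)\le Q_n(\nu',-h')-t .
\]
Adding the two inequalities,
\[
2t\le\{Q_n(\nu,h)-Q_n(\nu,-h)\}-\{Q_n(\nu',h')-Q_n(\nu',-h')\}\le2D_n(\nu)+2D_n(\nu').
\]

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:scale}}.
Let $Y$ have a log-concave density in any dimension, and let $p\ge0$ be a nonzero polynomial of degree at most four. Theorem~8 of \citet{cw} gives $\Prob(p(Y)\le s\,\E p(Y))\le Cs^{1/4}$ with $C$ universal. Together with Markov's inequality, this yields a universal $C_0\ge1$ such that
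\begin{equation}
\label{eq:cw}
\Prob\bigl(p(Y)/\E p(Y)\notin[s,1/s]\bigr)\le C_0s^{1/4},\qquad 0<s<1 .
\end{equation}

For (a), take $p_1=\ip Zh^2$ and $p_2=|Z|^2-\ip Zh^2$. Both are nonzero polynomials because $d\ge2$, and $|w_h(U)|=\arsinh\sqrt{p_1/p_2}$. Apply \eqref{eq:cw} to both with $C_0s^{1/4}=1/8$. Since $y\mapsto\arsinh(e^y)$ is $1$-Lipschitz, the claim holds with $b=\arsinh\sqrt{\E p_1/\E p_2}$ and $K_0=\log(1/s)$.

For (b), write $U_i=Z_i/|Z_i|$. Apply \eqref{eq:cw} with $s=(\beta/(C_0n^2))^4$ to the at most $n^2$ polynomials $|Z_i|^2$ and $|Z_i|^2|Z_j|^2-\ip{Z_i}{Z_j}^2$, $i<j$, of the log-concave vector $(Z_1,\dots,Z_n)$. With probability at least $1-\beta$, every $\vartheta(U_i,U_j)^2$ is within a factor $s^{-3}$ of the same positive number. The ratio of the largest $\vartheta(U_i,U_j)$ to the smallest is then at most $s^{-3}$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:ulln}}.
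Since $\psi(w_h(u)-a)=1-\psi(w_{-h}(u)+a)$, we may restrict the supremum to $a\ge0$. For unit vectors $u,h$,
\[
k_a(u,h):=\psi(w_h(u)-a)=\frac{1+\ip uh}{(1+e^{2a})(1-\ip uh\tanh a)} .
\]
This is a power series in $\ip uh$ with nonnegative coefficients, and $k_a(u,u)=1$. Hence $k_a(u,h)=\ip{\Phi_a(u)}{\Phi_a(h)}$ for unit vectors $\Phi_a(\cdot)$ in a Hilbert space. For independent Rademacher signs $e_i$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:chaos}
\sup_h\Bigl|\sum_ie_ik_a(U_i,h)\Bigr|^2\le n+\sum_{i\ne j}e_ie_jk_a(U_i,U_j).
\end{equation}

Condition on the $U_i$. As $a$ ranges over $[0,\infty]$, the symmetric arrays $(k_a(U_i,U_j))_{i\ne j}$ form a continuous curve in $[0,1]^{n(n-1)}$ with all entries nonincreasing. Extend the curve by line segments to the zero array and the all-ones array, and parametrize it by its average entry $\tau\in[0,1]$. The resulting arrays $K(\tau)$ satisfy $K(0)=0$ and, by monotonicity,
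\[
\sum_{i\ne j}\bigl(K_{ij}(\tau)-K_{ij}(\tau')\bigr)^2\le\sum_{i\ne j}\bigl|K_{ij}(\tau)-K_{ij}(\tau')\bigr|\le n^2|\tau-\tau'| .
\]
Put $Y(\tau)=\sum_{i\ne j}e_ie_jK_{ij}(\tau)$. Bonami's inequality states that the $L^4$ norm of a Rademacher polynomial of degree two is at most three times its $L^2$ norm \citep[Sec.~9.1]{odonnell}. Thus
\[
\|Y(\tau)-Y(\tau')\|_4\le3\sqrt2\,n|\tau-\tau'|^{1/2}.
\]
The largest of the $2^l$ increments over dyadic intervals of length $2^{-l}$ therefore has expected absolute value at most $3\sqrt2\,n2^{-l/4}$. Binary expansion of $\tau$ and continuity give
\[
\E\sup_\tau|Y(\tau)|\le3\sqrt2\,n\sum_{l\ge1}2^{-l/4}\le23n .
\]
By \eqref{eq:chaos} and symmetrization, the supremum in the lemma has mean at most $2\sqrt{24/n}\le10/\sqrt n$. Changing one observation changes it by at most $1/n$, so the bounded differences inequality completes the proof.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}}.
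Let $U=u_\mu(X)$ with $X\sim P$. For unit $h$, put $G_h(a)=\E\psi(w_h(U)-a)$, and let $a_h$ be the root of $G_h(a)=1/4$. Since $U$ and $-U$ have the same law, $a_h=a_{-h}$. Symmetry and Lemma~\ref{lem:scale}(a) also give
\[
\Prob(|w_h(U)-b|\le K_0)\ge\tfrac38,\qquad\Prob(w_h(U)>b+K_0)\le\tfrac18 .
\]
It follows that
\[
G_h(b-K_0-1)\ge\tfrac38\psi(1)>\tfrac14,\qquad G_h(b+K_0+1)\le\tfrac18+\psi(-1)<\tfrac14,
\]
so $|a_h-b|\le K_0+1$. Because $\psi'$ is even and decreasing on $[0,\infty)$,
\begin{equation}
\label{eq:slope}
-G_h'(a)\ge c_1:=\tfrac38\psi'(2K_0+2)\qquad\text{whenever }|a-a_h|\le1 .
\end{equation}
The constant $c_1$ is universal.

Let $G_{n,h}(a)$ be the left side of \eqref{eq:Q} at $\nu=\mu$. Contamination changes it by at most $\eta$. By Lemma~\ref{lem:ulln}, with probability at least $1-\delta$,
\[
\sup_{h,a}|G_{n,h}(a)-G_h(a)|\le\Delta:=\eta+\frac{10+\sqrt{\log(1/\delta)/2}}{\sqrt n}.
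\]
Choose $c$ so that the hypothesis of the theorem forces $\Delta<c_1$. On this event, \eqref{eq:slope} gives $G_{n,h}(a_h+1)<1/4$ for all $h$. Each observation with direction $h$ contributes $1/n$ to $G_{n,h}$, so $\mu$ is regular. Also
\[
G_{n,h}(a_h+\Delta/c_1)\le\tfrac14\le G_{n,h}(a_h-\Delta/c_1),
\]
so $|Q_n(\mu,h)-a_h|\le\Delta/c_1$ for all $h$. Since $a_h=a_{-h}$, we obtain $D_n(\mu)\le\Delta/c_1$. Now \eqref{eq:est} and \eqref{eq:diam} give $\rho(\hat\mu_n,\mu)\le2\Delta/c_1+1/n$, which proves the theorem.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lower}}.
Fix an origin $o\in\Hh^d$.

\smallskip
\noindent\emph{Step 1: the Gaussian family.}
The volume density of $\WN(\nu,I)$ is $(2\pi)^{-d/2}e^{-\Psi(\rho(\nu,x))}$, where $\Psi(r)=r^2/2+(d-1)\log(\sinh r/r)$. The Hessian of $\nu\mapsto\Psi(\rho(\nu,x))$ has eigenvalues
\[
\Psi''(r)\le d,\qquad\Psi'(r)\coth r\le d+r .
\]
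Here we used $r^{-2}-\sinh^{-2}r\le1$, $\coth r-1/r\le\tanh r$ and $r\coth r\le1+r$. Expand the log-likelihood ratio along the geodesic from $\mu$ to $\nu$, of length $t\le1$. The linear term has mean zero by symmetry, and along the geodesic $r\le|Z|+t$. Hence
\[
\KL\bigl(\WN(\mu,I)\,\|\,\WN(\nu,I)\bigr)\le\tfrac12(d+\sqrt d+1)t^2\le\tfrac32dt^2 .
\]
Let $R=1/(20\sqrt n)$. By a volume argument, the ball of radius $16R$ in $T_o\Hh^d$ contains at least $8^d$ points at mutual distances greater than $2R$. Their images under $\Exp_o$ keep this separation, since $\Exp_o$ does not decrease distances. Each corresponding $n$-sample law has divergence at most $\frac32dn(16R)^2=0.96d$ from $\WN(o,I)^n$. By Fano's inequality, every estimator misses one of these centers by more than $R$ with probability at least
\[
1-\frac{0.96d+\log2}{d\log8}>\frac13 .
\]

\smallskip
\noindent\emph{Step 2: dependence on the confidence level.}
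Fix a unit $h\in T_o\Hh^d$. Off the geodesic through $o$ in direction $h$, use the coordinates $r=\rho(o,x)$, $w=w_h(u_o(x))$ and the azimuth $\omega\in S^{d-2}$. Translating $x$ along this geodesic is equivalent to moving $o$ backward. Since the first inequality in \eqref{eq:ode} is an equality in $\Hh^d$, the translation flow is
\[
\dot r=\tanh w,\qquad\dot w=\coth r,\qquad\dot\omega=0 .
\]
It preserves $dr\,dw\,d\omega$, where $d\omega$ is the uniform probability measure.

Let $P$ have density $p=f(r)g(w)$ for this measure. Here $\sqrt f$ is a fixed smooth function supported in $[1,2]$, and $g$ is the density of $\arsinh T$ for a Student variable $T$ with $d-1$ degrees of freedom. The direction under $P$ is that of a centered Gaussian vector with covariance $\diag(1,I_{d-1}/(d-1))$. Thus $P$ and its translates, with their respective centers, belong to $\cL(\Hh^d)$. We have
\[
\frac{g'(w)}{g(w)}=\tanh w-\frac{d\sinh w\cosh w}{d-1+\sinh^2w}.
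\]
The square of the last term is at most $d^2\{B/(d-1)+B^2\}$, where $B=T^2/(d-1+T^2)$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law. Since $\E B=1/d$ and $\E B^2=3/\{d(d+2)\}$, its mean is at most $5$. Hence the derivative of $\sqrt p$ along the flow has $L^2$ norm at most a universal constant.

Let $p_t$ be the density of the translate by $t$. Invariance of the measure gives $\|\sqrt{p_t}-\sqrt p\|_2\le Ct$. For $t\le c$, the two error probabilities of any test between the $n$-sample laws therefore sum to at least
\[
\frac12\Bigl(\int\sqrt{p\,p_t}\Bigr)^{2n}\ge\frac12e^{-Cnt^2}.
\]
Take $t=c\min\{1,\sqrt{\log(1/\delta)/n}\}$ with $c$ small. The last expression is then at least $\delta^{1/4}/2>2\delta$, so no radius below $t/2$ is attainable.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:threshold}(a)}.
Here $n\ge4$, because $\delta_n<1$. Put $\beta=\delta-\delta_n$, $L=(C_0n^2/\beta)^{12}$ and $\kappa=\pi/16$. Let $\mathcal C$ be the set of $\nu\notin\{X_1,\dots,X_n\}$ whose directions $u_i=u_\nu(X_i)$ satisfy both of the following conditions:
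\begin{enumerate}[label=(\roman*)]
\item $0<\max_{i<j}\vartheta(u_i,u_j)\le L\min_{i<j}\vartheta(u_i,u_j)$;
\item no spherical cap of angular radius $\kappa$ contains $n-1$ of the $u_i$.
\end{enumerate}

\noindent\emph{Step 1: coverage.}
At $\nu=\mu$, condition (i) fails with probability at most $\beta$ by Lemma~\ref{lem:scale}(b). For (ii), condition on the lines $\{\pm u_i\}$, so that all $2^n$ orientations are equally likely. Call an index $i$ \emph{omissible} if some orientation puts all $u_j$, $j\ne i$, in one cap of radius $\kappa$. Vectors in such a cap have positive inner products, which determines their signs up to a common flip.

If at most one index is omissible, at most four orientations violate (ii). If two indices are omissible, choose a third index $l$. Every line is then within angle $2\kappa$ of line $l$, so there is an orientation with all pairwise angles at most $4\kappa<\pi/2$. An orientation violating (ii) must agree with this one, or with its negative, in at least $n-1$ places. In both cases at most $2(n+1)$ orientations violate (ii). Hence
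\[
\Prob(\mu\in\mathcal C)\ge1-\beta-2(n+1)/2^n=1-\delta .
\]

\noindent\emph{Step 2: a deterministic diameter bound.}
Let $\nu,\nu'\in\mathcal C$ be distinct, with $t,h,h'$ as in Lemma~\ref{lem:drift}. Put $w_i=w_h(u_\nu(X_i))$, $s_i=\sech w_i=\vartheta(u_\nu(X_i),h)$ and $S=\max_is_i$. Define $w_i',s_i',S'$ likewise at $(\nu',h')$. By (i), $S,S'>0$.

Apply (ii) at $\nu'$ to the cap centered at $-h'$. This gives two indices $j\ne k$ with $w_j',w_k'\ge-w_*$, where $w_*=\artanh\cos\kappa$. With $A=1+e^{2w_*}$, inequality \eqref{eq:drift} yields
\[
s_j\le2e^{-w_j}\le2e^{-t}e^{-w_j'}\le Ae^{-t}s_j'\le Ae^{-t}S',
\]
and the same holds for $k$. By (i) at $\nu$ and the triangle inequality, every $i$ satisfies
\[
s_i\le s_j+\vartheta(u_i,u_j)\le s_j+L\,\vartheta(u_j,u_k)\le s_j+L(s_j+s_k).
\]
Thus $S\le(2L+1)Ae^{-t}S'$. Interchanging $\nu$ and $\nu'$ gives $S'\le(2L+1)Ae^{-t}S$. Therefore
\[
t\le\log\{(2L+1)A\}\le C\log(n/\beta).
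\]
Any measurable selection from $\mathcal C$, defined arbitrarily when $\mathcal C$ is empty, is the required estimator.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:threshold}(b)}.
We use the following fact. Suppose that injective maps $T_j$ converge in $C^1$, locally on an open set $\Omega$ of full Gaussian measure, to a diffeomorphism $T$ of $\Omega$ onto its image. Then the images of the Gaussian measure converge in total variation. Indeed, the inverse function theorem gives pointwise convergence of the densities on $T(\Omega)$, and Scheff\'e's lemma applies.

\smallskip
\noindent\emph{Step 1: a limit experiment.}
In the Lorentz model, use the coordinates $(s,y)\in\R\times\R^{d-1}$ given by
\[
x=(x_0,x_1,y)=\bigl(\sqrt{1+|y|^2}\cosh s,\ \sqrt{1+|y|^2}\sinh s,\ y\bigr).
\]
The function $s$ is the nearest-point projection to the geodesic $\{y=0\}$, so it is $1$-Lipschitz. Take parameters $a_\pm\in\R$ and $z_\pm\in\R^{d-1}$, and put
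\[
m=(a_--a_+)/2,\qquad b=(a_-+a_+)/2 .
\]
The linear map
\[
A_z(x_0,x_1,y)=\bigl(\ip{z_++z_-}{y},\ -\ip{z_+-z_-}{y},\ z_+(x_0+x_1)+z_-(x_0-x_1)\bigr)
\]
is skew for the Lorentz form, so $e^{\theta A_z}$ is an isometry.

Let $\sigma,\theta>0$ and let $(\xi,g)$ be standard Gaussian in $\R\times\R^{d-1}$. Start from $\Exp_o(\sigma\xi,\,2\sigma\theta e^bg)$, where $o=(1,0,0)$. Apply the translation $s\mapsto s+m$, and then apply $e^{\theta A_z}$. The result is wrapped normal, and the $s$-coordinate of its center tends to $m$ as $\theta\to0$. The construction is smooth in $(\theta,\xi,g)$, with $y=0$ at $\theta=0$. Hence, locally in $C^1$ as $\theta\to0$,
\[
(s,\,y/\theta)\longrightarrow\Bigl(m+\sigma\xi,\ \ z_+e^{m+\sigma\xi}+z_-e^{-m-\sigma\xi}+2e^b\,\frac{\sinh\sigma\xi}{\xi}\,g\Bigr).
\]
Apply the bijection $(s,v)\mapsto(s/\sigma,e^{-|s|}v)$ to this limit and let $\sigma\to\infty$. Locally in $C^1$ on $\{\xi\ne0\}$, we obtain
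\begin{equation}
\label{eq:limit}
\bigl(\xi,\ z_\pm+e^{a_\pm}g/|\xi|\bigr),\qquad\text{where $\pm$ is the sign of $\xi$}.
\end{equation}
Both limits therefore hold in total variation, and the transformations applied to the data do not depend on $(a_\pm,z_\pm)$.

Suppose that an estimator $\tilde\mu_n$ has coverage at least $1-\delta$ at a finite radius $R$, throughout $\cG(\Hh^d)$. Regard $s(\tilde\mu_n)$ as a function of the transformed data. Let $\theta\to0$ and then $\sigma\to\infty$, and use bounded convergence. It follows that, for every prior on $(a_\pm,z_\pm)$, one can estimate $m$ to within $R+1$ from $n$ draws of \eqref{eq:limit} with average success probability at least $1-\delta-o(1)$. We construct a prior for which this is impossible.

\smallskip
\noindent\emph{Step 2: the prior.}
Let $\Lambda=4R+5$ and let $N$ be even. Take $a_\pm$ uniform on $\{\Lambda,2\Lambda,\dots,N\Lambda\}$ and $z_\pm$ centered Gaussian with covariance $\tau^2I$, all independent. Given $a_-$, an estimate is within $R+1$ of $m$ for at most one value of $a_+$. The same holds with the signs exchanged. Condition on $\xi_1,\dots,\xi_n$.

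Suppose that at most one $\xi_i$ is positive, and reveal $a_-$ and $z_-$. At most one observation depends on $a_+$. After $z_+$ is integrated out, it is centered Gaussian with covariance $(\tau^2+e^{2a_+}/\xi_i^2)I$. These $N$ laws merge in total variation as $\tau\to\infty$. The conditional success probability is therefore at most $1/N+o(1)$, uniformly over estimators. The same bound holds if at most one $\xi_i$ is negative.

For $n\le3$ these cases are exhaustive, and large $N$ and $\tau$ give a contradiction. For $n\ge4$ they have total probability $\delta_n$. For the remaining sign patterns, reveal $z_\pm$, $a_-$, and the pair $\{(2j-1)\Lambda,2j\Lambda\}$ containing $a_+$. After rescaling, success requires a correct decision between two equally likely centered Gaussian laws, with covariances $I$ and $e^{2\Lambda}I$, in dimension at most $n(d-1)$. Its probability is at most $1-\beta$, where $\beta>0$ depends only on $n$, $d$ and $\Lambda$.

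As $\tau\to\infty$, the overall success probability is thus at most
\[
(1-\delta_n)(1-\beta)+1/N+o(1).
\]
For large $N$ and $\tau$ this is strictly below $1-\delta_n\le1-\delta$, a contradiction.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:risk}}.
Theorem~\ref{thm:upper} gives $\Prob(\rho(\hat\mu_n,\mu)>x)\le2e^{-cnx^2}$ for $0<x\le1$, after decreasing $c$. Integration gives the upper bound. Step~1 of the proof of Theorem~\ref{thm:lower} gives the lower bound. A finite untruncated minimax risk would make $r_n(\delta;\cG(\Hh^d))$ finite for every $\delta$ by Markov's inequality, contrary to Theorem~\ref{thm:threshold}(b).

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:tv}}.
Each wrapped normal law is symmetric about its center. If two such laws are close, each is therefore nearly invariant under the product of the two symmetries, which is a translation along the geodesic through the centers. We exclude this by finding a set of probability at least $1/2$ in which every translation orbit spends a bounded time. All constants depend only on $M_0$.

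\smallskip
\noindent\emph{Step 1: translations in normal coordinates.}
We use standard facts from \citet{helgason}. Write $M_0=G/K$, with origin $o$ and Cartan decomposition $\mathfrak g=\mathfrak k\oplus\fp$. Give $\mathfrak g$ the Cartan inner product, for which $\ad Z$ is symmetric when $Z\in\fp$. Its norm on $\fp$ is equivalent to the Riemannian norm. Matrix norms below are Frobenius norms.

Identify $M_0$ with $\fp$ through $Z\mapsto\exp(Z)o$. For $H\in\fp$, let $\phi_t^H$ denote the isometry $\exp(tH)$ in these coordinates. The embedding $xK\mapsto\Ad(x)\Ad(x)^\top$ shows that $\phi_t^H$ is determined by
\begin{equation}
\label{eq:flow}
e^{2\ad\phi_t^H(Z)}=e^{t\ad H}e^{2\ad Z}e^{t\ad H}.
\end{equation}
After translation back to $o$, the velocity of $\exp(tH)\exp(Z)o$ at $t=0$ is $\cosh(\ad Z)H$, and the differential of $\Exp_o$ at $Z$ is $\sinh(\ad Z)/\ad Z$. The generator of the flow is thus
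\[
V_H(Z)=f(\ad Z)H,\qquad f(x)=x\coth x .
\]
Since $|f'|\le1$, the matrix function $f$ is $1$-Lipschitz on symmetric matrices. Hence $\|DV_H(Z)\|\le C|H|$ for all $Z$. Put
\[
F(Z)=\tanh(\ad Z)=I-2(e^{2\ad Z}+I)^{-1}.
\]
Differentiating \eqref{eq:flow} at $t=0$ gives
\begin{equation}
\label{eq:riccati}
DF(Z)[V_H(Z)]=\ad H-F(Z)(\ad H)F(Z)=:J_H(Z).
\end{equation}

\smallskip
\noindent\emph{Step 2: a pointwise inequality.}
We claim that
\begin{equation}
\label{eq:pointwise}
\Gamma(Z,H):=\|J_H(Z)\|+\bigl|\tr\{DV_H(Z)^2\}\bigr|\ge c\qquad\text{for all }Z\in\fp,\ |H|=1 .
\end{equation}
By $K$-invariance and continuity, we may take $Z$ to be a regular element of a fixed maximal abelian subspace $\fa\subset\fp$. Write $H=H_0+H_1$ with $H_0\in\fa$ and $H_1\perp\fa$.

For $A\in\fa$ we have $F(Z)A=0$, so $J_H(Z)A=[H_1,A]$. By maximality of $\fa$, the linear map $H_1\mapsto(\ad H_1)|_{\fa}$ is injective. Hence $|H_1|\le C\Gamma(Z,H)$. Both $J_H(Z)$ and $DV_H(Z)$ are linear in $H$ and bounded uniformly in $Z$. It follows that
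\begin{equation}
\label{eq:reduce}
\Gamma(Z,H_0)\le C\Gamma(Z,H),\qquad|H_0|^2\ge1-C\Gamma(Z,H).
\end{equation}

On the root space of a restricted root $\alpha$, the operator $J_{H_0}(Z)$ is multiplication by $\alpha(H_0)\sech^2\alpha(Z)$. Next, decompose $\fp=\fa\oplus\bigoplus_{\alpha>0}\fp_\alpha$. The derivative $DV_{H_0}(Z)$ vanishes on $\fa$, because $V_{H_0}=H_0$ there. For $Y\in\fp_\alpha$ there is $T\in\mathfrak k$ with $[T,A]=\alpha(A)Y$ for all $A\in\fa$. Differentiate the identity
\[
V_{\Ad(k)H_0}(\Ad(k)Z)=\Ad(k)H_0
\]
along $k=\exp(sT)$ at $s=0$. This gives
\[
\alpha(H_0)f(\alpha(Z))Y+\alpha(Z)DV_{H_0}(Z)Y=\alpha(H_0)Y .
\]
So $DV_{H_0}(Z)$ acts on $\fp_\alpha$ as multiplication by $-\alpha(H_0)\ell(\alpha(Z))$, where $\ell(x)=\coth x-1/x$. Since $|\alpha(H_0)|\le C$, we conclude that
\[
\Gamma(Z,H_0)\ge c\sum_{\alpha>0}\alpha(H_0)^2\bigl\{\sech^2\alpha(Z)+\ell(\alpha(Z))^2\bigr\}\ge c|H_0|^2 .
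\]
The last step uses two facts. The function $\sech^2+\ell^2$ is bounded away from zero on $\R$, and the roots span $\fa^*$ because there is no Euclidean factor. Together with \eqref{eq:reduce}, this proves \eqref{eq:pointwise}.

\smallskip
\noindent\emph{Step 3: uniform finiteness.}
The real field with exponentiation is o-minimal \citep{wilkie}. Consequently, in any family of subsets of $\R$ definable in this structure, the number of connected components is uniformly bounded \citep[Ch.~3]{vdd}. Derivatives of definable functions are definable. Let $q$ range over a definable family of $C^1$ functions on $\R$. Changing variables on each component of $\{q'\ne0\}$ gives
\begin{equation}
\label{eq:omin}
\mathrm{Leb}\{x\in\R:|q(x)|\le a,\ |q'(x)|\ge b\}\le Ca/b\qquad(a,b>0),
\end{equation}
with $C$ depending only on the family.

By the spectral theorem, $F(Z)$, $V_H(Z)$, $\Sigma^{\pm1/2}$ and, through \eqref{eq:flow}, $\phi_t^H(Z)$ are definable jointly in all their arguments. The constants obtained from \eqref{eq:omin} below are therefore uniform in $H$ and $\Sigma$.

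\smallskip
\noindent\emph{Step 4: a set with bounded occupation time.}
Fix $|H|=1$ and $\Sigma$, and let $g$ be standard Gaussian on $\fp$. Put
\[
W(g)=\Sigma^{-1/2}V_H(\Sigma^{1/2}g),\qquad\widetilde F(g)=F(\Sigma^{1/2}g).
\]
The matrices $DW$ and $DV_H$ are similar, and $D\widetilde F[W]=J_H$ by \eqref{eq:riccati}. Thus \eqref{eq:pointwise} implies
\begin{equation}
\label{eq:white}
\|D\widetilde F\|\,|W|+\|DW\|^2\ge c\qquad\text{everywhere}.
\end{equation}
The entries of $\widetilde F$ are bounded by one, as is the standard normal density. Apply \eqref{eq:omin} to each entry of $\widetilde F$ and of $W$ along each coordinate line, and use Fubini's theorem. For every $\epsilon>0$,
\[
\Prob\bigl(\|D\widetilde F\|>\epsilon^{-1/2}\bigr)\le C\sqrt\epsilon,\qquad
\Prob\bigl(|W|\le\epsilon,\ \|DW\|>\sqrt\epsilon\bigr)\le C\sqrt\epsilon .
\]
On the part of $\{|W|\le\epsilon\}$ outside these two events, the left side of \eqref{eq:white} is at most $\sqrt\epsilon+\epsilon$. For small $\epsilon$ that part is therefore empty. We can thus fix $\epsilon$ and $B$, depending only on $M_0$, such that $\Prob(|W|\le\epsilon)\le1/4$ and $\Prob(|g|>B)\le1/4$. The set
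\[
E=\Sigma^{1/2}\{g:|g|\le B,\ |W(g)|>\epsilon\}
\]
then has probability at least $1/2$ under $P=\WN(o,\Sigma)$.

For any $Z$, the curve $g(t)=\Sigma^{-1/2}\phi_t^H(Z)$ solves $\dot g=W(g)$. Whenever $\phi_t^H(Z)\in E$, some coordinate satisfies $|g_j(t)|\le B$ and $|\dot g_j(t)|\ge\epsilon/\sqrt{\dim\fp}$. By Step~3, the set $\{t\in\R:\phi_t^H(Z)\in E\}$ has length at most $C$ and at most $C$ components. Hence, for every $\tau>0$,
\begin{equation}
\label{eq:visits}
\#\{j\in\mathbb Z:\phi_{j\tau}^H(Z)\in E\}\le C(1+1/\tau).
\end{equation}

\smallskip
\noindent\emph{Step 5: conclusion.}
Let $v=\TV(P,(\phi_\tau^H)_*P)$ and $Z\sim P$. The triangle inequality gives $\Prob(\phi_{j\tau}^H(Z)\in E)\ge1/2-jv$ for $j\ge0$. Take expectations in \eqref{eq:visits} and keep the terms with $0\le j\le1/(4v)$. This shows that $v>0$ and $1/(16v)\le C(1+1/\tau)$, that is,
\[
v\ge c\min\{1,\tau\}.
\]

By homogeneity, assume $\mu=o$ and $\mu'=\exp(tH)o$ with $|H|=1$ and $t>0$. Let $P'=\WN(\mu',\Sigma')$. The geodesic symmetries $s_o$ and $s_{\mu'}$ preserve $P$ and $P'$ respectively, and $s_{\mu'}s_o=\phi_{2t}^H$. Therefore
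\[
c\min\{1,2t\}\le\TV\bigl(P,(s_{\mu'})_*P\bigr)\le\TV(P,P')+\TV\bigl((s_{\mu'})_*P',(s_{\mu'})_*P\bigr)=2\TV(P,P').
\]
Since $t$ is comparable to $\rho(\mu,\mu')$, the proposition follows.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:symmetric}}.
For (a), the projected observations $\pi(X_i)$ have a wrapped normal law $P$ on $M_0$ with center $\pi(\mu)$. In the coordinates of the preceding proof, every wrapped normal law on $M_0$ is the law of $\phi_1^H(\Sigma^{1/2}g)$ for some $(H,\Sigma)$. By change of variables, its density $p_{H,\Sigma}(Z)$ is jointly definable. The class $\mathcal A$ of sets $\{p_{H,\Sigma}>p_{H',\Sigma'}\}$ is thus a definable family, and so it has finite Vapnik--Chervonenkis dimension \citep[Ch.~5]{vdd}.

Let $P_n$ be the empirical law of the projected sample. The Vapnik--Chervonenkis and bounded differences inequalities \citep[Chs.~2--4]{dl} give, with probability at least $1-\delta$,
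\[
\|P_n-P\|_{\mathcal A}:=\sup_{A\in\mathcal A}|P_n(A)-P(A)|\le C\sqrt{\log(2/\delta)/n}.
\]
Fix a countable subfamily of the wrapped normal laws that is dense in total variation. Choose $\widetilde P$ in it that minimizes $\|\widetilde P-P_n\|_{\mathcal A}$ to within $1/n$, and let $\tilde\nu_n$ be its center. Then
\[
\TV(\widetilde P,P)=\|\widetilde P-P\|_{\mathcal A}\le2\|P_n-P\|_{\mathcal A}+1/n .
\]
If $n\ge C\log(2/\delta)$, then on the event above the right side is smaller than the constant $c$ of Proposition~\ref{prop:tv}. That proposition now gives (a).

For (b), fix $R>0$, an integer $N$, and a unit vector $e\in\R^k$. Consider the centers $(3Rje,o)$, $j=1,\dots,N$, with common covariance $\sigma^2I_k\oplus I$. Any estimate is within $R$ of at most one of them, and the $N$ sample laws merge in total variation as $\sigma\to\infty$. The worst-case coverage at radius $R$ is therefore at most $1/N$. Since $N$ is arbitrary, it is zero.

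\end{document}
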